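# PIR with Independent Keys: Coded Caching Attains the Optimal Download Exponent for Long Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep caches private in coded caching, Gholami, Wan, Sun, Ji and Caire introduced two-server private information retrieval (PIR) with independent queries. They used coded caching to obtain a download cost of order $\sqrt N$ for $N$ files. We solve the general problem of which this is the first case. Each query consists of some of $k$ mutually independent keys. The number of servers, the sharing of the keys, the key lengths and the collusion pattern are all arbitrary.

For fixed numbers of servers and keys and sufficiently long files, we determine the entire download region up to a factor polylogarithmic in $N$. The converse holds for all codes, linear or not. Files of polynomial length suffice at the cost of a factor $N^{\epsilon}$. The construction uses coded caching schemes of different memory sizes as a bank of filters. These split the desired file into pieces, each of which is cheap for some server.

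As one consequence, the $\Omega(N^{1/S})$ lower bound for the addressing function with $S$ number-on-the-forehead players and simultaneous messages is tight when the table entries are long. As another, we find the tradeoff between download and leakage through shared keys for three servers. Queries that are correlated in other ways are outside our model.

## I. Introduction

Coded caching [1] lets one broadcast serve many users with different caches. It can also hide the demands, provided that each cache is chosen by a secret key [2]–[4]. Gholami *et al.* [5] observed that most such schemes disclose these keys, and asked that the broadcast be independent of them. A cache and a broadcast then act as two PIR servers whose queries are independent when the demand is uniform. They called this the UDIQ condition.

### A. PIR with independent queries

Classical PIR schemes [6]–[9] rely on strongly correlated queries, which must be prepared by someone who knows the demand. Independent queries can instead be drawn by the servers themselves. The user then obtains a random file whose index no server knows, as in random-index PIR [10], [11].

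Independence is costly. For two servers, [5] obtains a download cost of order $\sqrt N$ and gives a converse of the same order for uniformly distributed queries. With correlated queries the cost is below $2$ [7].

This leaves open whether the match between coded caching and the converse is special to two servers. With more servers, a key may be shared by some but not all of them, keys may be short, and servers may collude. The designer may also choose any rule relating the keys to the demand.

### B. Brief review of simultaneous messages

One case has a long history in communication complexity. There are $S$ players who know a table of $N$ entries, and player $s$ sees all of the group elements $x_1,\dots,x_S$ except $x_s$. Each sends one message to a referee, who knows the $x_s$ and must output entry $x_1+\dots+x_S$.

A lower bound of order $N^{1/S}$ is classical [12], [13]. The published upper bounds that we know concern one-bit entries and do not meet it. For binary vector spaces they have exponent $O((\log S)/S)$ [13], and about $0.73$ when $S=2$ [14].

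Beimel, Ishai and Kushilevitz [15] obtain answers of length $N^{T/S+\epsilon}$ against $T$ colluding servers. They share a redundant encoding of the index, so their shares are not independent.

### C. Contributions

Throughout, the numbers of servers and keys are fixed.

- We characterize the download region for every sharing pattern, collusion pattern and choice of key lengths, up to a polylogarithmic factor and for long files (Theorems 1 and 2). The converse covers all codes and all rules relating the keys to the demand.
- For long files we determine the optimal download up to a constant factor in two cases (Theorem 3). It is $\Theta(N^{1/S})$ in the number-on-the-forehead pattern. It is $\Theta(N^{T/(T+1)})$ for mutually independent queries when any $T<S$ servers may collude.
- For three non-colluding servers whose pairs share $\ell$-bit keys, we find the optimal exponent for every $\ell$ (Corollary 3). It does not improve until $\ell=\frac12\log N$.
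- We return to coded caching and find the order-optimal load when all but one of a user's $r$ cache keys may be exposed, for small enough caches and a public header (Theorem 4).

### D. Paper organization

Section II gives the model and Section III the main results. Section IV treats coded caching, and Section V concludes. The longer proofs are in the appendices.

### E. Notation convention

Logarithms have base $2$, and $n=\log N$ with $N\ge2$. We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $x^+=\max\{x,0\}$. For a vector $\mathbf a$ and a set $\mathcal A$, let $a(\mathcal A)=\sum_{i\in\mathcal A}a_i$. Unless stated otherwise, constants depend only on $S$ and $k$.

## II. System Model

### A. Problem formulation of PIR with independent keys

Each of $S$ servers stores the library $W=(W_1,\dots,W_N)$ of independent uniform files of $F$ bits. An instance is specified by the following data.

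- For each server $s$, a set $\mathcal I_s\subseteq[k]$ of keys that it sees.
- For each key $i$, a length $b_i\in[0,\infty]$.
- A nonempty family $\mathfrak T$ of coalitions $\mathcal T\subseteq[S]$. We put $\mathcal I_{\mathcal T}=\bigcup_{s\in\mathcal T}\mathcal I_s$.

A scheme chooses $F$ and a joint distribution of the demand $d$ and the keys $X=(X_1,\dots,X_k)$, independent of $W$. Server $s$ receives the query $Q_s=X_{\mathcal I_s}$ and returns $A_s=\gamma_s(Q_s,W)$. There are three requirements.

*Independence.* The demand is uniform on $[N]$. The keys are mutually independent, and $X_i$ takes finitely many values, at most $2^{b_i}$.

*Decoding.* $H(W_d\mid d,X,A_1,\dots,A_S)=0$.

*Privacy.* $I(d;X_{\mathcal I_{\mathcal T}})=0$ for all $\mathcal T\in\mathfrak T$.

A user with demand $d$ samples the keys from their conditional distribution given $d$. The keys need not be uniform and need not determine $d$. The download cost of server $s$ is $D_s=H(A_s\mid Q_s)/F$, and $D^\star$ is the infimum of $\sum_sD_s$. Our constructions have fixed-length answers.

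### B. Review of the two-server scheme

The UDIQ problem is the case $S=k=2$, $\mathcal I_s=\{s\}$, $b_i=\infty$, with singleton coalitions. As in the proofs of [5], independence refers to the distribution averaged over the demand.

In the scheme of [5], server 1 returns the cache of one of $N$ virtual users. Server 2 returns the broadcast for a cyclically shifted demand vector. This gives $(D_1,D_2)=\big(t,\frac{N-t}{t+1}\big)$ for $t\in[0:N]$. We do not rely on the converse of [5].

## III. Main Results

For $\mathcal A\subseteq[k]$, let
$$\beta(\mathcal A)=\min_{\mathcal T\in\mathfrak T}\ \sum_{i\in\mathcal A\setminus\mathcal I_{\mathcal T}}b_i$$
be the number of key bits in $\mathcal A$ that the best informed coalition misses. For a probability vector $\boldsymbol\lambda$ on the servers, let $w_i=\sum_{s:\,i\notin\mathcal I_s}\lambda_s$ be the weight of the servers that miss key $i$. Define
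$$\Phi(\boldsymbol\lambda)=\int_0^1\Big(n-\beta\big(\{i:w_i\le\theta\}\big)\Big)^+d\theta. \tag{1}$$
This function is continuous and piecewise linear in $\boldsymbol\lambda$.

**Theorem 1 (Achievability).** *Let $R_1,\dots,R_S>0$ satisfy*
$$\sum_s\lambda_s\log R_s\ge\Phi(\boldsymbol\lambda)\quad\text{for some probability vector }\boldsymbol\lambda. \tag{2}$$

1. *For some $F$, there is a binary linear scheme with $D_s\le C(n+1)^kR_s$ for all $s$.*
2. *For every $\epsilon>0$, there is a binary linear scheme with $F\le N^{C'}$ and $D_s\le C'N^\epsilon R_s$ for all $s$, where $C'=C'(S,k,\epsilon)$.*

**Theorem 2 (Converse).** *If any scheme has $D_s\le R_s$ for all $s$, where $R_s>0$, then $(\Gamma R_1,\dots,\Gamma R_S)$ satisfies (2) with $\Gamma=C(n+1)^{k+1}$.*

The proofs are in Appendices A and B. Taking all $R_s$ equal gives the following.

**Corollary 1.** $\log D^\star=\min_{\boldsymbol\lambda}\Phi(\boldsymbol\lambda)+O(\log(n+1))$.

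### A. Optimal download for particular patterns

Call a set of keys *hidden* if it is contained in no $\mathcal I_{\mathcal T}$. If all $b_i=\infty$ and some set is hidden, then (1) becomes
$$\Phi(\boldsymbol\lambda)=n\min_{\mathcal A\text{ hidden}}\ \max_{i\in\mathcal A}w_i. \tag{3}$$

**Corollary 2.** *Let all key lengths be unlimited.*

1. *Suppose that the coalitions cover $[S]$ and none contains another. Let there be one key per coalition, seen by exactly the servers outside it. Then $D^\star=N^{1/S^*+o(1)}$, where*
$$S^*=\max\{y([S]):\mathbf y\ge0,\ y(\mathcal T)\le1\text{ for all }\mathcal T\in\mathfrak T\}.$$
2. *Suppose that the coalitions are the singletons, and that there is one key for each set of $\tau$ servers, where $1\le\tau<S$. Then $D^\star=N^{1/(\tau+1)+o(1)}$.*

*Proof.* In part 1, each coalition misses only its own key, so only the set of all keys is hidden. By (3), the exponent is $\min_{\boldsymbol\lambda}\max_{\mathcal T}\lambda(\mathcal T)=1/S^*$.

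In part 2, take one key of a hidden set. For each of its $\tau$ holders, take a key of that set which this holder misses. Every server misses one of these at most $\tau+1$ keys, so one of them has $w_i\ge1/(\tau+1)$. Equality holds when $\boldsymbol\lambda$ is uniform on $\tau+1$ servers and $\mathcal A$ consists of the keys shared within them. ∎

The number $S^*$ is the effective number of servers that determines the PIR capacity under arbitrary collusion [16]. It equals $S/T$ when any $T$ servers may collude.

Limited key lengths give a tradeoff between the download and what one query reveals about another.

**Corollary 3.** *Consider three servers with singleton coalitions. Each has an unlimited key of its own, and each pair shares a key of $\ell=\gamma n$ bits. Then $D^\star=N^{\rho(\gamma)+o(1)}$, where*
$$\rho(\gamma)=\begin{cases}1/2,&\gamma\le1/2,\\ (2-\gamma)/3,&1/2\le\gamma\le1,\\ 1/3,&\gamma\ge1.\end{cases}$$

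*Proof.* Assume $\lambda_1\ge\lambda_2\ge\lambda_3$. The own key of server $s$ has weight $1-\lambda_s$, and the shared key that it misses has weight $\lambda_s$. The value of $\beta$ in (1) is therefore $0$ for $\theta<\lambda_1$, is $\ell$ for $\lambda_1\le\theta<1-\lambda_2$, and is infinite afterwards.

Hence $\Phi/n=\lambda_1+\lambda_3(1-\gamma)^+$. This linear function is minimized at one of the vertices $(1,0,0)$, $(\frac12,\frac12,0)$, $(\frac13,\frac13,\frac13)$. ∎

In two basic cases the logarithmic factors can be removed. The proof is in Appendix C.

**Theorem 3.** *Let $k=S\ge2$ and let all key lengths be unlimited.*

1. *If $\mathcal I_s=[S]\setminus\{s\}$ and the coalitions are the singletons, then $D^\star=\Theta(N^{1/S})$. Moreover, for every function $c$ from a product of $S$ finite sets to $[N]$, the file $W_{c(x_1,\dots,x_S)}$ can be retrieved with $D_s\le2N^{1/S}$ for all $s$, for some $F$.*
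2. *Let $\mathcal I_s=\{s\}$ and $[S]\notin\mathfrak T$. If $h$ is the smallest size of a set of servers contained in no coalition, then $D^\star=\Theta(N^{1-1/h})$.*

**Remark 1.** Part 1 applies to addressing in any group and to pointer jumping. Any improvement of the exponent $1/S$ for one-bit entries must therefore come from an argument that fails for long entries. In particular, linear entropy inequalities among the entries and the messages cannot give one, since they do not depend on the entry length.

### B. New construction: coded caching as a filter

In coded caching, user $x$ obtains its file $g(x)$ as a sum of two terms. The first is read from a short message that does not depend on $x$. The second depends only on the cache of $x$. We regard these as the low-pass and high-pass parts of the function $g$. The difference between the low-pass parts for two adjacent memory sizes has *both* properties, and this is what the construction exploits.

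Let $\mathcal X$ be a finite set. Give each $x\in\mathcal X$ a word $(c_1(x),\dots,c_L(x))\in[q]^L$, so that the words of distinct elements agree in at most $e$ positions. The repetition code has $q=|\mathcal X|$ and $e=0$. Put $\kappa=\sum_{j\le e}\binom Lj$.

Packets are indexed by the set $\mathcal P$ of binary $L\times q$ matrices. For $a\in[0:L]$, define
$$\sigma_x^a(f)=(f_{l,c_l(x)})_{l\in[a]},\qquad \mathcal C_x^a=\{f\in\mathcal P:\sigma_x^a(f)\text{ has weight at most }e\}.$$
The set $\mathcal C_x^a$ is the cache of $x$ at level $a$. These sets decrease with $a$, and $|\mathcal C_x^a|\le\kappa2^{-a}|\mathcal P|$.

For $u\in\mathbb F_2^a$, let $E_x(u)$ be the matrix with $u_l$ in position $(l,c_l(x))$ for $l\in[a]$ and zeros elsewhere. For $a\ge1$ and an array $g\in\mathbb F_2^{\mathcal X\times\mathcal P}$, define the broadcast
$$(B^ag)(f,u)=\sum_{y:\ \sigma_y^a(f)=0}g\big(y,f+E_y(u)\big),\qquad f\in\mathcal P,\ u\in\mathbb F_2^a.$$
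It has $2^a|\mathcal P|$ bits. The low-pass part of $g$ is
$$(\Lambda^ag)(x,f)=(B^ag)\big(f+E_x(u),u\big),\qquad\text{where }u=\sigma_x^a(f).$$
Set $\Lambda^0=0$ and $H^a=\mathrm{id}-\Lambda^a$. The *bands* are $\Delta^a=\Lambda^{a+1}-\Lambda^a$ for $a<L$, and $\Delta^L=H^L$.

**Lemma 1.** *The bands sum to the identity, and they have the following properties.*

1. *For $a<L$, there is a linear map $\widetilde B^a$ with at most $3\cdot2^a|\mathcal P|$ output bits such that, for every $x$, $(\Delta^ag)(x,\cdot)$ is a linear function of $\widetilde B^ag$.*
2. *For every $a$, both $(H^ag)(x,\cdot)$ and $(\Delta^ag)(x,\cdot)$ depend only on the entries of $g$ in $\mathcal X\times\mathcal C_x^a$.*

*Proof.* The sum telescopes. For part 1, take $\widetilde B^a=(B^a,B^{a+1})$, omitting $B^a$ if $a=0$.

For part 2, the case $a=0$ is trivial because $\mathcal C_x^0=\mathcal P$. Let $a\ge1$, $u=\sigma_x^a(f)$ and $f'=f+E_x(u)$, so that $\sigma_x^a(f')=0$. The sum $(B^ag)(f',u)$ then contains the term $y=x$, which equals $g(x,f)$.

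Any other term has packet index $f'+E_y(u)$ with $y\ne x$. The vector $\sigma_x^a(f'+E_y(u))=\sigma_x^a(E_y(u))$ is supported on the positions where the words of $x$ and $y$ agree. So this packet lies in $\mathcal C_x^a$, which proves the claim for $H^a$. The claim for $\Delta^a$ with $a<L$ follows from $\Delta^a=H^a-H^{a+1}$ and $\mathcal C_x^{a+1}\subseteq\mathcal C_x^a$. ∎

With several keys, a file has one bit for each $(f_1,\dots,f_k)\in\mathcal P^k$. An assignment of a file to each key tuple is then an array in $\bigotimes_i\mathbb F_2^{\mathcal X_i\times\mathcal P}$. A subscript $i$ means that an operator acts on factor $i$. Operators on different factors commute.

**Example 1 ($S=3$, $N=512$).** Let $g(x_1,x_2,x_3)=W_{x_1+x_2+x_3}$, with indices modulo $512$, and let server $s$ miss $x_s$. Use the repetition code at level $a=3$, and write
$$g=\Lambda_1g+H_1\Lambda_2g+H_1H_2g.$$

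- Server 1 sends $B_1g$ evaluated at $(x_2,x_3)$.
- Server 2 sends $B_2H_1g$ evaluated at $(x_1,x_3)$.
- Server 3 sends the bits of all files with $f_1\in\mathcal C_{x_1}$ and $f_2\in\mathcal C_{x_2}$.

Each answer has the size of $8$ files and determines one of the three terms. The total is $24$, whereas the two-server scheme of Section II-B needs more than $43$.

**Remark 2.** With the repetition code, a single level of the filter is essentially the partition scheme of Yan, Cheng, Tang and Chen [17]. Tensor products of telescoping differences go back to Smolyak [18]. Splitting a task into polylogarithmically many pieces, each assigned by a linear inequality, follows the join algorithms of [19]. The greedy step in Appendix B is the classical one for supermodular functions [20].

## IV. Coded Caching with Partially Exposed Caches

Suppose that each of $K$ users has $r$ caches of $MF$ bits. Each cache is a function of the library and of its own key. All keys and demands are mutually independent, and the demands are uniform.

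The broadcast consists of a public header $Q$ and a payload of $RF$ bits that is a function of $(Q,W)$. The header, keys and demands are jointly independent of $W$. A user decodes from its demand, its keys, its caches and the broadcast. We require the following of every user.

- *Cache privacy:* its $r$ keys are jointly independent of $Q$.
- *Demand privacy:* its demand is independent of $Q$ together with any $r-1$ of its keys.

For $r=1$ and $K\ge2$, the schemes of [5] that have independent cache metadata and such a header satisfy both conditions.

**Theorem 4.** *For $0<M\le N/(r2^{r+2})$ and long files, the optimal load is $\Theta(\min\{N,(N/M)^r\})$, with constants depending only on $r$.*

*Proof.* Let user $u$ have uniform keys $X_{u,i}\in\mathbb Z_N$, and let the header list the values $Q_u=d_u-\sum_iX_{u,i}$. Both privacy conditions hold.

Use the repetition code on $\mathcal X=[K]\times\mathbb Z_N$ with $L=a=\lceil\log(N/M)\rceil$. Let $g$ assign the file $W_{Q_u+\sum_ix_i}$ to the tuple $((u,x_1),\dots,(u,x_r))$, and zero to tuples that mix different users. Cache $i$ of user $u$ stores all bits with $f_i\in\mathcal C^a_{(u,X_{u,i})}$.

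The payload is $B_1\cdots B_rg$, of load $2^{ra}\le(2N/M)^r$. Decoding follows from Lemma 1 and the identity
$$\mathrm{id}=\Lambda_1\cdots\Lambda_r+\sum_{i\in[r]}\Lambda_1\cdots\Lambda_{i-1}H_i. \tag{4}$$
Sending the whole library gives load $N$.

Conversely, the caches of one user and the broadcast form a scheme with $r+1$ independent keys. Every proper subset of these keys is independent of the demand. Apply Lemma 2 of Appendix B with $\alpha=\lfloor N/(r2^{r+2}M)\rfloor$ samples of each cache key and $\alpha'=\lceil N/\alpha^r\rceil$ samples of $Q$. This gives $rM\alpha+R\alpha'\ge2^{-r-1}N$, and hence $R\ge2^{-r-3}\min\{N,\alpha^r\}$. ∎

The achievable load has the same order as that of combinatorial multi-access caching with many caches [21].

## V. Conclusion

For long files, we determined the download region of PIR with independent keys up to polylogarithmic factors. Coded caching attains the optimal exponent for every sharing pattern, collusion pattern and choice of key lengths.

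Three questions remain. We do not know whether the logarithmic factors are ever necessary. We do not determine the optimum for one-bit files. Finally, our queries are correlated only through shared keys, so the two-server tradeoff under general leakage, raised in [5], is not settled here.

## Appendix A: Proof of Theorem 1

Fix $p=2^t>k2^S+1$, with $t$ depending only on $S$ and $k$. Replace each $b_i$ by $t\ell_i$, where $\ell_i=\lfloor\min\{b_i,n\}/t\rfloor$. This increases $\Phi$ by at most $kt$, so (2) still holds after multiplying every $R_s$ by $p^k$.

Number the keys so that $w_1\ge\dots\ge w_k$, and put $w_0=1$ and $w_{k+1}=0$. For $j\in[0:k]$, let $\rho_j=(n-\beta([j+1:k]))^+$. Then $0\le\rho_0\le\dots\le\rho_k=n$, and
$$\Phi(\boldsymbol\lambda)=\sum_{j=0}^k(w_j-w_{j+1})\rho_j. \tag{5}$$

*Keys.* Let $m_j=\lceil\rho_j/t\rceil$. Choose nested spaces $V_0\subseteq\dots\subseteq V_k$ over $\mathbb F_p$ with $\dim V_j=m_j$, and let $X_i$ be uniform on $\mathbb F_p^{\ell_i}$. We claim that there are linear maps $G_i:\mathbb F_p^{\ell_i}\to V_i$ such that
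$$V_0+\sum_{i\notin\mathcal I_{\mathcal T}}\operatorname{im}G_i=V_k\qquad\text{for all }\mathcal T\in\mathfrak T. \tag{6}$$

Choose the maps independently and uniformly, and fix $\mathcal T$. Let $Y_j\subseteq V_j$ be the sum in (6) restricted to $i\le j$. A uniform matrix over $\mathbb F_p$ fails to have maximal rank with probability at most $1/(p-1)$. Apply this to $G_j$ modulo $Y_{j-1}$. Except with probability $k/(p-1)$, we have for all $j\in[k]$
$$\dim Y_j=\min\{m_j,\ \dim Y_{j-1}+\ell_j\mathbf 1[j\notin\mathcal I_{\mathcal T}]\}.$$
Unrolling the recursion gives
$$\dim Y_k=\min_{j\in[0:k]}\Big(m_j+\sum_{i>j,\ i\notin\mathcal I_{\mathcal T}}\ell_i\Big).$$
By the definition of $\rho_j$, each term is an integer that is at least $n/t$. So $\dim Y_k=m_k$. A union bound over at most $2^S$ coalitions proves the claim.

*Demand and privacy.* Let $z_0$ be uniform on $V_0$, independent of the keys and known only to the user. Put $z=z_0+\sum_iG_iX_i$. By (6), $z$ is uniform on $V_k$ and independent of the keys of each coalition.

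Partition $[0,1)$ into $|V_k|\ge N$ equal intervals indexed by $V_k$. Draw a uniform point in the interval of $z$, and let $d$ be the index of the interval containing it in the partition into $N$ equal intervals. Then $d$ is uniform and private, and each $z$ is compatible with at most two demands.

At the cost of a factor $2$, it therefore suffices to retrieve $W_{\pi(z)}$ for a fixed map $\pi:V_k\to[N]$.

*Pieces.* Use Lemma 1 on every key, with $L=\lfloor n\rfloor+1$. Let $g(x)=W_{\pi(z_0+\sum_iG_ix_i)}$. Then
$$g=\sum_{\mathbf a\in[0:L]^k}\Delta_1^{a_1}\cdots\Delta_k^{a_k}g. \tag{7}$$
We assign each term to one server, in a way that does not depend on the keys or on $z_0$.

Fix $\mathbf a$. Choose $j\in[0:k]$ to maximize $a([j])-\rho_j$, and call the maximum $\eta$. For $i>j$, maximality gives
$$a_i\le\rho_i-\rho_j\le n<L. \tag{8}$$
Let $\mathcal J_s=[k]\setminus\mathcal I_s$. Summation by parts, (5) and (2) give
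$$\sum_s\lambda_sa(\mathcal J_s)=\sum_{i=1}^kw_ia_i=\sum_{i=0}^k(w_i-w_{i+1})\,a([i])\le\Phi(\boldsymbol\lambda)+\eta\le\sum_s\lambda_s\log R_s+\eta.$$
Hence some server $s$ satisfies
$$a(\mathcal J_s)-\eta\le\log R_s. \tag{9}$$
We assign the piece $\mathbf a$ to this server.

*Answers.* For each $v\in V_j$, the server forms the array
$$g_v(x_{j+1},\dots,x_k)=W_{\pi(v+\sum_{i>j}G_ix_i)}.$$
It applies one operation to each factor $i$, as in the table, and sends the result.

| | $i\in\mathcal I_s$ | $i\notin\mathcal I_s$ |
|---|---|---|
| $i\le j$ | keep only the packets $f_i\in\mathcal C^{a_i}_{X_i}$ | keep all packets |
| $i>j$ | apply $\Delta^{a_i}$ and evaluate at $X_i$ | apply $\widetilde B^{a_i}$, which exists by (8) |

The server uses only keys that it sees. Since $|V_j|\le p2^{\rho_j}$, the length divided by $F$ is at most
$$p(3\kappa)^k\,2^{\rho_j-a(\mathcal I_s\cap[j])+a(\mathcal J_s\setminus[j])}=p(3\kappa)^k\,2^{a(\mathcal J_s)-\eta}\le p(3\kappa)^kR_s,$$
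where the last step is (9).

*Decoding.* By Lemma 1(1), the user can complete the application of $\Delta^{a_i}$ at $X_i$ for the factors $i>j$ that the server misses.

Next, for each tuple $(x_1,\dots,x_j)$, the user selects the array with $v=z_0+\sum_{i\le j}G_ix_i$. This vector lies in $V_j$. The user now knows $\Delta^{a_{j+1}}_{j+1}\cdots\Delta^{a_k}_kg$ at $(x_1,\dots,x_j,X_{j+1},\dots,X_k)$ for all $x_1,\dots,x_j$, on the packets that were kept.

By Lemma 1(2), these entries suffice to apply the remaining bands at $X_1,\dots,X_j$. Summing the pieces in (7) gives $g(X)=W_{\pi(z)}$.

*Performance.* There are $(L+1)^k$ pieces, so $D_s\le C\kappa^k(n+1)^kR_s$. Every key takes at most $N$ values. The repetition code with $q=N$ has $\kappa=1$, which proves part 1.

For part 2, fix $\delta\in(0,\frac12)$ with $k\mathcal H(\delta)\le\epsilon/2$, where $\mathcal H$ is the binary entropy function. Take $e=\lfloor\delta L\rfloor$ and $q=\lceil4^{1/\delta}\rceil$. At most $2^Lq^{L-e-1}\le2^{-L}q^L$ words agree with a given word in more than $e$ positions. Since $N<2^L$, the required words can be chosen greedily. Then $\kappa\le(2N)^{\mathcal H(\delta)}$ and $F=2^{kLq}\le(2N)^{kq}$, which proves part 2. ∎

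## Appendix B: Proof of Theorem 2

For a set $\mathcal A$ of keys, define
$$\varphi_{\mathcal A}(x,j)=N\Pr(d=j\mid X_{\mathcal A}=x_{\mathcal A}).$$
Without arguments, $\varphi_{\mathcal A}$ denotes the random variable $\varphi_{\mathcal A}(X,d)$, which lies in $(0,N]$. It equals $1$ whenever $X_{\mathcal A}$ is independent of $d$.

### A. A cut-set bound

**Lemma 2.** *Let $\alpha_1,\dots,\alpha_k$ be positive integers. Write $\alpha_{\mathcal A}=\prod_{i\in\mathcal A}\alpha_i$, and suppose that $\alpha_{[k]}\ge N$. Then every scheme satisfies*
$$\sum_s\alpha_{\mathcal I_s}D_s\ge2^{-k}N\,\Pr\big(\varphi_{\mathcal A}\le\alpha_{\mathcal A}\text{ for all }\mathcal A\subseteq[k]\big).$$

*Proof.* Draw $\alpha_i$ independent copies of key $i$. They form a grid of $m=\alpha_{[k]}$ key tuples $X^\omega$. Given the grid, label each point $\omega$ independently with a demand $d^\omega$ drawn from the conditional distribution given $X^\omega$. Let $Z$ be the number of distinct labels.

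Server $s$ has $\alpha_{\mathcal I_s}$ queries on the grid, counted with multiplicity. The answers to all these queries determine $Z$ files. Taking entropies for a fixed labelled grid and then averaging gives
$$\mathbb EZ\le\sum_s\alpha_{\mathcal I_s}D_s.$$

Let $T_\omega$ be the number of points with label $d^\omega$, so that $Z=\sum_\omega1/T_\omega$. Condition on a value of $(X^\omega,d^\omega)$ in the event of the lemma. For $\mathcal A\subsetneq[k]$, at most $m/\alpha_{\mathcal A}$ points share exactly the coordinates $\mathcal A$ with $\omega$. By independence of the keys, each of them has label $d^\omega$ with probability $\varphi_{\mathcal A}(X^\omega,d^\omega)/N\le\alpha_{\mathcal A}/N$.

The conditional mean of $T_\omega$ is thus at most $1+(2^k-1)m/N\le2^km/N$. By Jensen's inequality, the conditional mean of $1/T_\omega$ is at least $N/(2^km)$. Summing over $\omega$ proves the lemma. ∎

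It remains to choose the shape of the grid. This shape must depend on how the scheme spreads the demand over the keys.

### B. An additional key

Put $r_s=\log(\Gamma R_s)$. Suppose, for a contradiction, that $\sum_s\lambda_sr_s<\Phi(\boldsymbol\lambda)$ for every probability vector $\boldsymbol\lambda$.

Add an independent key $X_0$, seen by no server, with $b_0=\infty$. It is a table that holds, for each value $x$ of the original keys, an independent sample of $d$ given $X=x$. Let $d$ be its entry at $(X_1,\dots,X_k)$. The distribution of the original variables is unchanged, and $d$ is now a function of the keys in $\mathcal K=[0:k]$.

Let $\boldsymbol\lambda\ge0$ have total mass at most $1$. Define $w_i$ as before for $i\in\mathcal K$, and put $\mathcal A_\theta=\{i\in\mathcal K:w_i\le\theta\}$. The total mass equals $w_0$. If $w_0>0$, apply the assumption to $\boldsymbol\lambda/w_0$ and rescale the integral to $[0,w_0]$. The integrand vanishes for $\theta\ge w_0$, because $b_0=\infty$. Therefore
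$$\sum_s\lambda_sr_s\le\int_0^1\big(n-\beta(\mathcal A_\theta)\big)^+d\theta. \tag{10}$$
This also holds when $w_0=0$.

### C. Typical outcomes

Let $v(\mathcal A)=\log\varphi_{\mathcal A}$ and $c=2k+5$. Note that $v(\emptyset)=0$ and $v(\mathcal K)=n$. We claim that, with probability at least $1/2$, the following hold for all $\mathcal A,\mathcal B\subseteq\mathcal K$:
$$v(\mathcal A)+v(\mathcal B)\le v(\mathcal A\cup\mathcal B)+v(\mathcal A\cap\mathcal B)+c, \tag{11}$$
$$v(\mathcal A)\le v(\mathcal B)+c\quad\text{if }\mathcal A\subseteq\mathcal B, \tag{12}$$
$$v(\mathcal A)\le\min\{n,\beta(\mathcal A)\}+c. \tag{13}$$

Let $P$ be the product distribution of the keys. The pair $(X_{\mathcal B},d)$ has distribution $P(x_{\mathcal B})\varphi_{\mathcal B}(x,j)/N$. So every nonnegative function $h$ of this pair satisfies
$$\mathbb E[h/\varphi_{\mathcal B}]\le\frac1N\sum_j\mathbb E_P\,h(\cdot,j). \tag{14}$$

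For fixed $j$, independence of the keys gives $\mathbb E_P[\varphi_{\mathcal A}\varphi_{\mathcal B}\mid X_{\mathcal A\cap\mathcal B}]=\varphi_{\mathcal A\cap\mathcal B}^2$. Also, every $\varphi_{\mathcal A}(\cdot,j)$ has $P$-mean $1$. With the convention $0/0=0$, inequality (14) therefore yields
$$\mathbb E\frac{\varphi_{\mathcal A}\varphi_{\mathcal B}}{\varphi_{\mathcal A\cap\mathcal B}\,\varphi_{\mathcal A\cup\mathcal B}}\le1,\qquad\text{and}\qquad\mathbb E\frac{\varphi_{\mathcal A}}{\varphi_{\mathcal B}}\le1\ \text{ if }\mathcal A\subseteq\mathcal B.$$

For (13), let $\mathcal T$ attain $\beta(\mathcal A)$, and let $\mathcal B=\mathcal A\setminus\mathcal I_{\mathcal T}$. Privacy gives $\varphi_{\mathcal A}\,P(X_{\mathcal B})\le\varphi_{\mathcal A\cap\mathcal I_{\mathcal T}}=1$. Hence $\mathbb E\varphi_{\mathcal A}\le\mathbb E[1/P(X_{\mathcal B})]\le2^{\beta(\mathcal A)}$. The bound $v(\mathcal A)\le n$ always holds.

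By Markov's inequality, each of these at most $3\cdot4^{k+1}$ conditions fails with probability at most $2^{-c}$. This proves the claim.

### D. Choice of the grid

Fix an outcome that satisfies (11)–(13). Consider the linear program that minimizes $a(\mathcal K)$ over $\mathbf a\ge0$ subject to
$$a(\mathcal A)\ge v(\mathcal A)\quad(\emptyset\ne\mathcal A\subseteq\mathcal K),\qquad a(\mathcal K\setminus\mathcal I_s)\ge r_s\quad(s\in[S]). \tag{15}$$
It is feasible, since $0\notin\mathcal I_s$. Its dual maximizes $\sum_{\mathcal A}y_{\mathcal A}v(\mathcal A)+\sum_s\lambda_sr_s$ over $\mathbf y,\boldsymbol\lambda\ge0$ subject to
$$\sum_{\mathcal A\ni i}y_{\mathcal A}\le1-w_i\qquad(i\in\mathcal K).$$

Take a dual feasible point. In particular $w_0\le1$, so (10) applies. Order the keys by nondecreasing $w_i$. Let $\mathcal B_i$ be the set of keys preceding $i$, and put $\mu_i=v(\mathcal B_i\cup\{i\})-v(\mathcal B_i)$. By (12), $\mu_i+c\ge0$.

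For each $i\in\mathcal A$, apply (11) to the sets $(\mathcal A\cap\mathcal B_i)\cup\{i\}$ and $\mathcal B_i$. Summing over $i\in\mathcal A$ gives $v(\mathcal A)\le\sum_{i\in\mathcal A}(\mu_i+c)$. Each $\mathcal A_\theta$ is an initial segment of the order, so
$$\sum_{\mathcal A}y_{\mathcal A}v(\mathcal A)\le\sum_i(\mu_i+c)(1-w_i)\le\int_0^1v(\mathcal A_\theta)\,d\theta+(k+1)c.$$
Now add (10), and use (13) together with $\min\{n,\beta\}+(n-\beta)^+=n$. The dual objective is at most $n+(k+2)c$.

By duality and rounding up, (15) has a nonnegative integer solution with
$$n\le a(\mathcal K)\le n+c_1,\qquad c_1=(k+2)c+k+1.$$
There are at most $G=(n+c_1+1)^{k+1}$ such vectors. Hence one fixed vector $\mathbf a$ among them satisfies (15) with probability at least $1/(2G)$.

Apply Lemma 2 to the $k+1$ keys with $\alpha_i=2^{a_i}$. We obtain
$$\frac N{2^{k+2}G}\le\sum_s2^{a(\mathcal I_s)}R_s\le\sum_s2^{n+c_1-r_s}R_s=\frac{S2^{c_1}N}\Gamma.$$
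This is a contradiction if $\Gamma>S2^{c_1+k+2}G$, which holds for $\Gamma=C(n+1)^{k+1}$ with a suitable constant $C$. ∎

## Appendix C: Proof of Theorem 3

Both constructions use the repetition code at a single level $a$.

*Part 1.* Let $g(x)=W_{c(x)}$ and $a=\lceil n/S\rceil$. We have
$$\mathrm{id}=\sum_{s=1}^{S-1}H_1\cdots H_{s-1}\Lambda_s+H_1\cdots H_{S-1}.$$
Server $s<S$ sends $B_sH_1\cdots H_{s-1}g$ evaluated at the keys that it sees. This costs $2^a\le2N^{1/S}$ and determines term $s$.

Server $S$ sends the bits of all files with $f_i\in\mathcal C^a_{x_i}$ for every $i<S$. This costs $N2^{-(S-1)a}\le N^{1/S}$, and it determines the last term by Lemma 1(2). Uniform keys in $\mathbb Z_N$ with $d=\sum_iX_i$ make the scheme private.

For the converse, take all $\alpha_i=\lceil N^{1/S}\rceil$ in Lemma 2. Privacy gives $\varphi_{\mathcal A}=1$ for every proper subset $\mathcal A$, so the event of the lemma has probability $1$. Hence $\sum_sD_s\ge2^{1-2S}N^{1/S}$.

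*Part 2.* Renumber the servers so that $[h]$ lies in no coalition. Give these servers uniform keys in $\mathbb Z_N$, and let $d$ be their sum. Use (4) with $r=h-1$ and $a=\lceil n/h\rceil$.

Server $h$ sends $B_1\cdots B_{h-1}g$ evaluated at $x_h$, which costs $2^{(h-1)a}\le2^{h-1}N^{1-1/h}$. Server $i<h$ sends the bits of all files with $f_i\in\mathcal C^a_{x_i}$, which costs $N2^{-a}\le N^{1-1/h}$.

For the converse, take all $\alpha_i=\lceil N^{1/h}\rceil$ in Lemma 2. If $|\mathcal A|<h$, then $\varphi_{\mathcal A}=1$. Otherwise $\varphi_{\mathcal A}\le N\le\alpha_{\mathcal A}$. Hence $\sum_sD_s\ge2^{-S-1}N^{1-1/h}$. ∎
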